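# The mirror-type point process with points on both sides of the mirror

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $\beta>0$. Charlier showed that $n$ points on the unit circle with joint density proportional to $\prod_{j<l}|e^{i\theta_j}-e^{-i\theta_l}|^\beta$ are, for large $n$, typically all close to $i$ or all close to $-i$. We ask what happens when exactly $k$ of them are required to lie below the real line, where $k/n\to p\in(0,\frac12]$.

We solve the associated non-concave extremal problem for every such $p$ and find three phases, separated by $p_1\approx0.308$ and $p_2\approx0.382$. The upper points always form one cluster. The lower points form two equal clusters, two unequal clusters, or one cluster. For $p=\frac12$ the clusters sit at $\pm e^{i\pi/4}$ or at $\pm e^{-i\pi/4}$.

For $p\ne p_2$, with $k-p_1n$ convergent if $p=p_1$, we find the probability of the constraint up to a factor $1+o(1)$, and the conditional fluctuations. The sizes of the two lower clusters have discrete Gaussian fluctuations, except at $p_1$, where a quartic law appears on the scale $\sqrt n$.

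## 1 Introduction

A Gibbs measure with two pure phases is rarely found near its mean, and it is natural to ask how it accommodates a mixture of the two. We study this question for the point process

$$
\frac1{Z_n}\prod_{1\le j<l\le n}|e^{i\theta_j}-e^{-i\theta_l}|^\beta\prod_{j=1}^n d\theta_j,\qquad \theta_1,\dots,\theta_n\in(-\pi,\pi],\tag{1.1}
$$

introduced by Charlier [6]. Each point is repelled by the images of the others in a mirror placed on the real line. Throughout, $\beta>0$ is fixed and $n\to\infty$ along any sequence of integers. Charlier proved that, with probability tending to $1$, the points form a single cluster at $i$ or at $-i$. He also showed [6, Theorem 1.2] that

$$
Z_n=2^{\beta\frac{n(n-1)}2+\frac12}\Big(\frac{8\pi}{\beta n}\Big)^{\frac n2}e^{1-\frac1{2\beta}}(1+o(1)).\tag{1.2}
$$

Let $K_n=\#\{j:\theta_j\in(-\pi,0)\}$ be the number of points below the mirror. Its mean is $n/2$, but it is nearly always $0$ or $n$. How likely is it to equal its mean, and where are the points when it does? They cannot simply be shared between $i$ and $-i$, since the density vanishes there.

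**Theorem 1.1.** As $n\to\infty$ through even integers,

$$
\mathbb P(K_n=\tfrac n2)=2^{-\beta\frac{n(n-1)}4+\frac n2}\sqrt{\frac2{\pi n}}\;e^{\frac\beta8-\frac1{2\beta}}\,(1+o(1)).
$$

For each $\delta>0$ there is $c>0$ such that the following holds for large even $n$. Given $K_n=n/2$, with probability at least $1-e^{-cn}$, either all points are within $\delta$ of $\{\pm e^{i\pi/4}\}$, or all points are within $\delta$ of $\{\pm e^{-i\pi/4}\}$.

To treat other proportions, put $L(x)=\log|2\sin\frac x2|$. For a probability measure $\mu$ on $\mathbb R/2\pi\mathbb Z$, define

$$
U^\mu(\theta)=\int L(\theta+\phi)\,d\mu(\phi),\qquad \mathcal E(\mu)=\int U^\mu\,d\mu\in[-\infty,\log2].
$$

For $p\in(0,1)$ we always write

$$
q=1-p,\qquad r=\sqrt{p^2+q^2},\qquad \alpha=\arctan\frac pq,\qquad s=\frac p{1+q}.
$$

Let $\mathcal M_p$ be the weakly compact set of probability measures with $\mu([-\pi,0])\ge p$ and $\mu([0,\pi])\ge q$. The problem is to maximize $\mathcal E$ on $\mathcal M_p$.

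The solutions belong to an explicit family. For $|\omega|\le\alpha/2$, define $\sigma\in(0,\frac\pi2)$ and $\Delta$ by

$$
\sin\sigma=\Big(1-\frac{2q\cos2\omega}{q+\cos2\omega}\Big)\cos\omega,\qquad 
\Delta=\frac{(p\sin\sigma+2q\cos\omega)\tan\omega}{\cos\sigma}.\tag{1.3}
$$

By Lemma 2.3 below, $\omega\mapsto\Delta$ is an increasing bijection onto $[-p,p]$. Set

$$
\mu_{p,\Delta}=\frac{p+\Delta}2\,\delta_{-\sigma-\omega}+q\,\delta_{\frac\pi2+2\omega}+\frac{p-\Delta}2\,\delta_{-\pi+\sigma-\omega},\qquad \Phi_p(\Delta)=\mathcal E(\mu_{p,\Delta}).
$$

In particular, $\mu_{p,0}$ has $\sin\sigma=s$, and $\mu_{p,p}=p\,\delta_{-\alpha}+q\,\delta_{\pi/2+\alpha}$. The reflection $\theta\mapsto\pi-\theta$ preserves (1.1) and $K_n$, and it exchanges $\mu_{p,\Delta}$ with $\mu_{p,-\Delta}$.

We will see that each of the equations

$$
\log\frac1s=\frac{3(1-s^2)}{2(1-s+s^2)},\qquad\qquad \Big(2-\frac{2q}r\Big)^p=\Big(1-\frac pr\Big)^q\tag{1.4}
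$$

has exactly one solution $p\in(0,1)$. We call these $p_1\approx0.308$ and $p_2\approx0.382$, respectively.

**Theorem 1.2.** Let $p\in(0,\frac12]$ and $\mathcal I(p)=\log2-\max_{\mathcal M_p}\mathcal E$. The maximizers of $\mathcal E$ on $\mathcal M_p$ are exactly $\mu_{p,\pm\Delta_p}$, where $\Delta_p$ is as follows.

(a) If $p\le p_1$, then $\Delta_p=0$ and $\mathcal I(p)=pq\log\frac{1+q}q+\frac{p^2}2\log\frac{1+q}p$.

(b) If $p_1<p<p_2$, then $\Delta_p$ is the unique zero of $\Phi_p'$ in $(0,p)$.

(c) If $p\ge p_2$, then $\Delta_p=p$ and $\mathcal I(p)=pq\log2+p^2\log\frac rp+q^2\log\frac rq$.

Thus the left-right symmetry breaks at $p_1$, and one cluster disappears at $p_2$. Let $\mathbb P_k=\mathbb P(\,\cdot\mid K_n=k)$ and $\mu_n=\frac1n\sum_j\delta_{\theta_j}$, and let $B\sim\mathrm{Bernoulli}(\frac12)$.

**Theorem 1.3.** Let $k/n\to p\in(0,\frac12]$. Then

$$
\log\mathbb P(K_n=k)=-\tfrac\beta2\,\mathcal I(p)\,n^2+o(n^2),
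$$

and under $\mathbb P_k$ the measure $\mu_n$ converges in distribution to $B\mu_{p,\Delta_p}+(1-B)\mu_{p,-\Delta_p}$.

If $p\ne p_2$ and $\delta>0$, there is $c>0$ such that, for large $n$, with $\mathbb P_k$-probability at least $1-e^{-cn}$, all the $\theta_j$ are within $\delta$ of the support of the maximizer nearest to $\mu_n$.

Finer asymptotics need more notation. Call a probability measure $\mu=\sum_{a=1}^m w_a\delta_{\vartheta_a}$, with positive weights and distinct atoms, *stationary* if $\mathcal E(\mu)>-\infty$ and $(U^\mu)'(\vartheta_a)=0$ for all $a$. Each $\mu_{p,\Delta}$ is stationary, once atoms of weight zero are discarded. For stationary $\mu$, put

$$
c_{ab}=\cot\frac{\vartheta_a+\vartheta_b}2,\qquad P_{ab}=w_aw_b(1+c_{ab}^2),\qquad e_{ab}=P_{ab}(1+3c_{ab}^2),\qquad G=(\mathrm{Id}+P)^{-1},
$$

$$
y_a=w_a\sum_bP_{ab}c_{ab},\qquad J_a=\frac1{\sqrt\beta}\sum_b(w_a+w_b)P_{ab}c_{ab}-\sqrt\beta\,w_ac_{aa}.
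$$

The matrix $G$ is positive definite by Lemma 2.2. Define

$$
\begin{aligned}
S(\mu)&=-\frac12\sum_aw_a\log\big(w_a|\sin\vartheta_a|^\beta\big),\\
C(\mu)&=\sqrt{\det G}\,\exp\Big(\operatorname{tr}P+\frac{\langle J,GJ\rangle}2+\frac{|y|^2}{3\beta}-\frac1{8\beta}\sum_{a,b}(w_a+w_b)^2e_{ab}\Big),\\
A_n(\mu)&=\frac{e^{\frac1{2\beta}-1}\,C(\mu)}{\sqrt{2(2\pi n)^{m-1}w_1\cdots w_m}}\exp\Big(-\frac\beta2\big(\log2-\mathcal E(\mu)\big)n^2+S(\mu)\,n\Big).
\end{aligned}
$$

Write $S_p(\Delta)=S(\mu_{p,\Delta})$. For $p<p_2$ and $\tau\in\mathbb R$, let

$$
\begin{aligned}
Q(x)&=\tfrac\beta4\Phi_p''(\Delta_p)\,x^2+S_p'(\Delta_p)\,x,\\
R(x)&=\tfrac\beta{48}\Phi_{p_1}''''(0)\,x^4+\Big(\tfrac{\beta\tau}4\,\partial_p\Phi_p''(0)\big|_{p=p_1}+\tfrac12S_{p_1}''(0)\Big)x^2.
\end{aligned}
$$

Primes denote derivatives in $\Delta$. By Lemma 3.2, the leading coefficient of $R$ is negative, and so is that of $Q$ when $p\neq p_1$.

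**Theorem 1.4.** Let $k/n\to p\in(0,\frac12]\setminus\{p_2\}$. If $p=p_1$, assume also that $k-p_1n\to\tau\in\mathbb R$. Then

$$
\mathbb P(K_n=k)=(1+o(1))\times
\begin{cases}
A_n(\mu_{k/n,0})\sum_{j\in k+2\mathbb Z}e^{Q(j)},&p<p_1,\\[3pt]
A_n(\mu_{k/n,0})\,\frac{\sqrt n}2\int_{\mathbb R}e^{R(x)}dx,&p=p_1,\\[3pt]
2A_n(\mu_{k/n,\Delta_{k/n}})\sum_{j\in k+2\mathbb Z}e^{Q(j-n\Delta_{k/n})},&p_1<p<p_2,\\[3pt]
2A_n(\mu_{k/n,k/n}),&p>p_2.
\end{cases}
$$

**Remark.** For $p<p_1$ the sum is the Jacobi theta constant $\theta_3$ if $k$ is even and $\theta_2$ if $k$ is odd. By (3.5), the nome is $s^\beta\exp\frac{3\beta(1-s^2)}{2(1-s+s^2)}$.

Let $D_n$ be the number of $\theta_j$ in $(-\frac\pi2,0)$ minus the number in $(-\pi,-\frac\pi2)$. For a stationary $\mu$ and a real $2\pi$-periodic function $g\in C^2$, put $h_a=2w_ag'(\vartheta_a)/\sqrt\beta$. Let $\mathcal N(\mu,g)$ be the normal law, possibly degenerate, with

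$$
\text{mean }\ \langle h,GJ\rangle+\frac2\beta\sum_aw_a^2g''(\vartheta_a)\qquad\text{and variance }\ \langle h,Gh\rangle.
$$

**Theorem 1.5.** Under the assumptions of Theorem 1.4, the following hold under $\mathbb P_k$.

(a) If $p<p_1$, the law of $D_n$ is within $o(1)$ in total variation of the law on $k+2\mathbb Z$ with weights proportional to $e^{Q(j)}$.

(b) If $p=p_1$, then $D_n/\sqrt n$ converges in distribution to the law with density proportional to $e^{R(x)}$.

(c) If $p_1<p<p_2$, then (a) holds for $|D_n|$ with the weights $e^{Q(j-n\Delta_{k/n})}$.

(d) If $p>p_2$, then $|D_n|=k$ with probability tending to $1$.

In all four cases, for every real $2\pi$-periodic $g\in C^2$,

$$
\sum_{j=1}^ng(\theta_j)-n\int g\,d\mu_{k/n,D_n/n}\ \xrightarrow{\ \rm law\ }\ BN_++(1-B)N_-,
$$

where $N_\pm\sim\mathcal N(\mu_{p,\pm\Delta_p},g)$ are independent of $B$.

**Remark.** For $\mu=\delta_{\pm\pi/2}$ one has $P=1$ and $J=y=0$. Then $C(\mu)=2^{-1/2}e^{1-1/(2\beta)}$, and $\mathcal N(\mu,g)$ has mean $2g''(\pm\frac\pi2)/\beta$ and variance $2g'(\pm\frac\pi2)^2/\beta$. These are the constant and the Gaussian laws found in [6].

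**Comparison with other point processes.** The closest works are [6] and its antipodal companion [7], which describe configurations with a single cluster. Counting statistics appear among the open problems of [6]. The typical behavior of $K_n$ already follows from that paper, but to our knowledge its intermediate values have not been studied.

For random matrices, the analogue of $K_n$ is the index. Its large deviations were computed by Majumdar, Nadal, Scardicchio and Vivo [11] for the Gaussian ensembles, and in [12] for the Cauchy ensembles. There the extremal problem is strictly convex, so it suffices to solve the Euler–Lagrange conditions. Here, for $\mu$ with a smooth density,

$$
\mathcal E(\mu)=\sum_{j\ge1}\frac1j\Big[\Big(\int\sin j\theta\,d\mu\Big)^2-\Big(\int\cos j\theta\,d\mu\Big)^2\Big],
$$

which has infinitely many directions of each sign. The main difficulty is therefore global optimality. The mean-field theory of [4] assumes a direct Coulomb repulsion and does not cover (1.1).

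Several of our tools and conclusions have known counterparts. Sums over filling fractions produce theta functions in multi-cut matrix models [3, 4], and quartic laws occur in the critical Curie–Weiss model [8]. Identity (2.3) is analogous to the quadratic loop equation of the $O(n)$ model [9]. Lemma 4.1 belongs to the family of high-dimensional Laplace estimates developed by McKay and Wormald [13], Barvinok and Hartigan [1], and Isaev and McKay [10].

**Concluding remarks and open problems.** Our results leave out $k=o(n)$, and at $p=p_2$ they give only the leading order and the limit of $\mu_n$. There is also a dynamical question. For even $n$, a stationary dynamics that moves one point at a time must visit $\{K_n=n/2\}$ to pass from one pure phase to the other. By Theorem 1.1 and a union bound, this takes at least $2^{\beta n^2/4-O(n)}$ steps with high probability. We do not prove a matching upper bound.

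**Outline.** Section 2 describes the stationary measures. Section 3 proves Theorem 1.2. Its key step combines Möbius covariance with Jensen's inequality to show that a maximizer has at most three atoms. Section 4 proves the probabilistic statements.

## 2 Preliminaries

The function $L$ is upper semicontinuous and bounded above. Hence so are $\mathcal E$ and $(\mu,\theta)\mapsto U^\mu(\theta)$, and $\mathcal E$ attains its maximum on $\mathcal M_p$. With $c=\cot\frac x2$,

$$
L'=\frac c2,\qquad L''=-\frac{1+c^2}4,\qquad L'''=\frac{c(1+c^2)}4,\qquad L''''=-\frac{(1+c^2)(1+3c^2)}8.\tag{2.1}
$$

For fixed positive weights, the Hessian of $\mathcal E(\sum w_a\delta_{\vartheta_a})$ in the positions is therefore

$$
\xi\mapsto-\frac14\sum_{a,b}w_aw_b(1+c_{ab}^2)(\xi_a+\xi_b)^2.\tag{2.2}
$$

It is negative definite wherever the energy is finite. Stationary measures are exactly the critical points in the positions.

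**Lemma 2.1.** Let $\mathcal E(\mu)>-\infty$. For $|t|<1$, let $\mu^t$ be the image of $\mu$ under $f_t(z)=\frac{z+t}{1+tz}$, where $z=e^{i\theta}$. Then $\frac d{dt}\mathcal E(\mu^t)|_{t=0}=-2\int\cos\theta\,d\mu$. In particular, $\int\cos\theta\,d\mu=0$ if $\mu$ is stationary or maximizes $\mathcal E$ on $\mathcal M_p$.

*Proof.* The map $f_t$ preserves both half circles, and $|f_t(z)-\overline{f_t(w)}|^2=|z-\bar w|^2|f_t'(z)||f_t'(w)|$. Hence

$$
\mathcal E(\mu^t)=\mathcal E(\mu)+\int\log\frac{1-t^2}{|1+te^{i\theta}|^2}\,d\mu(\theta).
$$

Differentiating at $t=0$ gives the claim. ∎

**Lemma 2.2.** Let $\mu$ be stationary and $U=U^\mu$.

(a) We have $U''(\vartheta_a)=-\frac1{4w_a}$. The rows of $P$ sum to $1$, and the Hessian (2.2) has matrix $-\frac12(\mathrm{Id}+P)$.

(b) We have $\sum_a\vartheta_a\in\frac\pi2+\pi\mathbb Z$ and

$$
w_a=|\sin\vartheta_a|\prod_{b\ne a}\left|\frac{\sin\frac{\vartheta_a+\vartheta_b}2}{\sin\frac{\vartheta_a-\vartheta_b}2}\right|.
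$$

*Proof.* The function $2U'(\theta)=\sum_bw_b\cot\frac{\theta+\vartheta_b}2$ is rational of degree $m$ in $e^{i\theta}$. It has simple poles at the $-\vartheta_a$, vanishes at the $\vartheta_a$, and tends to $\mp i$ as $\operatorname{Im}\theta\to\pm\infty$. So $U'(\theta)U'(-\theta)$ is entire and bounded, and

$$
4U'(\theta)U'(-\theta)=1.\tag{2.3}
$$

Since $U'(-\vartheta_a-\eta)\sim-w_a/\eta$ as $\eta\to0$, this gives $U''(\vartheta_a)=-1/(4w_a)$. The rest of (a) follows from (2.1) and (2.2).

The zeros and poles also give

$$
2U'(\theta)=\kappa\prod_b\frac{\sin\frac{\theta-\vartheta_b}2}{\sin\frac{\theta+\vartheta_b}2}
$$

for a constant $\kappa$. Letting $\operatorname{Im}\theta\to\pm\infty$ yields $\kappa e^{\pm i\sum\vartheta_b}=\mp i$. Thus $\kappa^2=1$ and $e^{2i\sum\vartheta_b}=-1$. Comparing residues at $-\vartheta_a$ gives the formula for $w_a$. ∎

**Lemma 2.3.** Let $p\in(0,1)$. The map $\omega\mapsto\Delta$ in (1.3) is an increasing bijection from $[-\frac\alpha2,\frac\alpha2]$ onto $[-p,p]$, with positive derivative in the interior. Moreover:

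(a) For $|\Delta|<p$, the measure $\mu_{p,\Delta}$ is the only stationary measure with weights $(\frac{p+\Delta}2,q,\frac{p-\Delta}2)$ and atoms $(\vartheta_1,\vartheta_2,\vartheta_3)=(-\phi_1,\phi_2,-\phi_3)$ such that $0<\phi_1<\phi_2<\phi_3<\pi$. Its atoms are analytic in $(p,\Delta)$.

(b) The only stationary measures in $\mathcal M_p$ with two atoms are $\mu_{p,\pm p}$.

(c) The function $\Phi_p$ is even and $C^1$ on $[-p,p]$. With $U=U^{\mu_{p,\Delta}}$, we have $\Phi_p'(\Delta)=U(\vartheta_1)-U(\vartheta_3)$.

*Proof.* Fix the weights in (a). On the simplex of the $\phi_a$, the energy has negative definite Hessian and tends to $-\infty$ at the boundary. So it has a unique critical point, which is analytic in $(p,\Delta)$. We compute this point.

Write $\phi_1=\sigma+\omega$ and $\phi_3=\pi-\sigma+\omega$, so that $\sigma\in(0,\frac\pi2)$. Since $\phi_1-\phi_2+\phi_3\in(0,\pi)$, Lemma 2.2(b) shows that this number is $\frac\pi2$. Hence $\phi_2=\frac\pi2+2\omega$ and $\phi_1<\frac\pi2<\phi_3$. For $a<b$, let

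$$
T_{ab}=\frac{\sin\frac{\phi_b-\phi_a}2}{\sin\frac{\phi_b+\phi_a}2}=\tanh\Big(\frac12\log\frac{\tan(\phi_b/2)}{\tan(\phi_a/2)}\Big),\qquad T=T_{13},\qquad \rho=T_{12}T_{23}.
$$

The addition formulas give

$$
T_{12}+T_{23}=(1+\rho)T,\qquad T=\frac{\cos\sigma}{\cos\omega},\qquad \rho=\frac{\cos\omega-\sin\sigma}{\cos3\omega+\sin\sigma}.
$$

The weight formula of Lemma 2.2(b) reads

$$
w_1=\frac{T_{12}}T\sin\phi_1,\qquad q=\rho\cos2\omega,\qquad w_3=\frac{T_{23}}T\sin\phi_3.\tag{2.4}
$$

Since $\cos3\omega=(2\cos2\omega-1)\cos\omega$, the two equations for $\rho$ give $\sin\sigma=(1-\frac{2q}{1+\rho})\cos\omega$. This is the first equation in (1.3). The second is a rearrangement of $\int\cos\theta\,d\mu=0$. Using $\tan^2\omega=\frac{\rho-q}{\rho+q}$, we also get

$$
1-T^2=\frac{\sin\phi_1\sin\phi_3}{\cos^2\omega}=\Big(1-\frac{2q}{1+\rho}\Big)^2-\frac{\rho-q}{\rho+q}=\frac{2q(r^2-\rho^2)}{(\rho+q)(1+\rho)^2}.\tag{2.5}
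$$

Thus $q\le\rho<r$, that is, $|\omega|<\alpha/2$.

By (1.3), the analytic map $\Delta\mapsto\omega$ has an analytic left inverse and preserves signs. Its derivative is therefore positive. Since $q\le\rho\le T_{23}\le T\le1$, (2.4) gives

$$
q\sin\phi_3\le w_3\le\sin\phi_3.
$$

As $\Delta\uparrow p$ we thus have $\phi_3\to\pi$. By (2.5), $\rho\to r$, so both $\omega$ and $\sigma$ tend to $\alpha/2$. The limit $\Delta\downarrow-p$ is symmetric. This proves (a) and the bijection claim.

The measures $\mu_{p,\pm p}$ are stationary by direct substitution. For two atoms $-\phi$ and $\phi'$, strict concavity allows at most one critical point in each of the triangles $0<\phi<\phi'<\pi$ and $0<\phi'<\phi<\pi$. This proves (b).

For $|\Delta|<p$, the formula in (c) holds because the derivatives in the positions vanish. Both $\Phi_p$ and this formula are continuous at $\Delta=p$, since $w_3\log\sin\phi_3\to0$. Evenness follows from the reflection $\theta\mapsto\pi-\theta$. ∎

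**Lemma 2.4.** Let $|\Delta|<p$, and put $X=T^2\in(0,1)$ and $\lambda=\frac{1+\rho}{1+3\rho}\in(\frac12,1)$. Then $2\Phi_p''(\Delta)=\Psi(X,\lambda)$, where

$$
\Psi(X,\lambda)=\log(1-X)+X+\frac{\lambda X^2}{(1-\lambda)(1-\lambda X)}=\sum_{j\ge1}\Big(\frac{\lambda^j}{1-\lambda}-\frac1{j+1}\Big)X^{j+1}.\tag{2.6}
$$

*Proof.* Regard the energy as a function of $\Delta$ and the positions. By (2.5), its second derivative in $\Delta$ at fixed positions is

$$
\tfrac12\big[L(2\vartheta_1)+L(2\vartheta_3)-2L(\vartheta_1+\vartheta_3)\big]=\tfrac12\log(1-X).
$$

Its mixed derivative in $\Delta$ and $\vartheta_a$ is $v_a/2$, where $v_a=w_a(c_{a1}-c_{a3})$. Differentiating the critical point equations and using Lemma 2.2(a), we obtain

$$
2\Phi_p''=\log(1-X)+\langle v,Gv\rangle.
$$

Stationarity gives $\sum v_a=0$. Together with (2.4), this yields $v=(-T_{12},\,T_{12}+T_{23},\,-T_{23})$.

Let $u=(T_{12}/T,\,-\rho,\,T_{23}/T)$. Then $\sum u_a=1$, and $P_{aa}=u_a^2$ by (2.4). A symmetric $3\times3$ matrix is determined by its diagonal and its row sums, so

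$$
(\mathrm{Id}+P)_{ab}=2u_a\mathbf 1_{a=b}+(1-u_a)(1-u_b).
$$

Using $T_{12}+T_{23}=(1+\rho)T$, we find

$$
\sum_a\frac{v_a^2}{u_a}=-\frac{X(1+\rho)}\rho,\qquad \sum_a\frac{v_a(1-u_a)}{u_a}=-\frac{T(1+3\rho)}\rho,
$$

$$
2+\sum_a\frac{(1-u_a)^2}{u_a}=-\frac{(1+3\rho)(1-\lambda X)}\rho.
$$

The Sherman–Morrison formula for the inverse of a rank-one perturbation now gives

$$
\langle v,Gv\rangle=\frac X{2\rho}\Big(\frac{1+3\rho}{1-\lambda X}-1-\rho\Big)=X+\frac{\lambda X^2}{(1-\lambda)(1-\lambda X)}.\qquad∎
$$

## 3 Proof of Theorem 1.2

We first reduce the problem to the family $\mu_{p,\Delta}$, and then optimize over $\Delta$.

### 3.1 A maximizer has at most three atoms

**Lemma 3.1.** Let $p\in(0,1)$ and let $\mu$ maximize $\mathcal E$ on $\mathcal M_p$. Then either $\mu=\mu_{p,\Delta}$ for some $\Delta$, or the image of $\mu$ under $\theta\mapsto-\theta$ is $\mu_{q,\Delta}$ with $|\Delta|<q$.

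*Proof.* Since $\mathcal E(\mu)$ is finite, $\mu$ has no atom at $0$ or $\pi$. Let $\mu_+$ and $\mu_-$ be its restrictions to $(0,\pi)$ and $(-\pi,0)$. Their masses are $q$ and $p$. Let $\ell_\pm$ be the average of $U=U^\mu$ with respect to $\mu_\pm$. These numbers are finite, and $\mathcal E(\mu)=q\ell_++p\ell_-$.

*Step 1: the Euler–Lagrange conditions.* Let $\theta\in(0,\pi)$ with $U(\theta)>-\infty$. For small $\epsilon>0$, the measure $\mu+\epsilon(\delta_\theta-\mu_+/q)$ belongs to $\mathcal M_p$ and has energy $\mathcal E(\mu)+2\epsilon(U(\theta)-\ell_+)+O(\epsilon^2)$. Hence $U\le\ell_+$ on $(0,\pi)$, with equality $\mu_+$-almost everywhere. By upper semicontinuity, $U\ge\ell_+$ on $\operatorname{supp}\mu_+$. The same statements hold for $\mu_-$ and $\ell_-$.

*Step 2: a lower bound.* We claim that

$$
e^{2\ell_+}+e^{2\ell_-}\ge4.\tag{3.1}
$$

Let $H=-p\log p-q\log q$. By the weighted arithmetic-geometric mean inequality and maximality,

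$$
e^{2\ell_+}+e^{2\ell_-}\ge\Big(\frac{e^{2\ell_+}}q\Big)^q\Big(\frac{e^{2\ell_-}}p\Big)^p=e^{2\mathcal E(\mu)+H}\ge e^{2\Phi_p(p)+H}.
$$

Evaluating the energy of $\mu_{p,p}$ gives

$$
\Phi_p(p)=p^2\log\frac{2p}r+q^2\log\frac{2q}r+pq\log2.\tag{3.2}
$$

If $p=\frac12$, then $2\Phi_p(p)+H=\log4$. Otherwise, with $t=|q-p|$,

$$
2\Phi_p(p)+H-\log4=\frac{t^2}2\left[\frac{(1+t)\log(1+t)-(1-t)\log(1-t)}t-\frac{(1+t^2)\log(1+t^2)}{t^2}\right].
$$

The first fraction in the bracket is the average of $2+\log(1-x^2)$ over $[0,t]$, so it decreases in $t$. The second is the average of $1+\log(1+x)$ over $[0,t^2]$, so it increases. Both tend to $\log4$ as $t\to1$. The bracket is therefore nonnegative, which proves (3.1).

*Step 3: an upper bound.* Let $M=\int\sin\phi\,d\mu(\phi)$. Jensen's inequality and Lemma 2.1 give

$$
e^{2U(\theta)}\le\int\big(2-2\cos(\theta+\phi)\big)\,d\mu(\phi)=2+2M\sin\theta.\tag{3.3}
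$$

If $\operatorname{supp}\mu$ has two points, then $\mu$ is stationary by Step 1, and Lemma 2.3(b) finishes the proof. Assume that it has at least three. Then $\phi\mapsto\cos(\theta+\phi)$ is not constant on the support, so (3.3) is strict. Combining this with Step 1 and (3.1), we get

$$
M(\sin\theta+\sin\theta')>0\qquad\text{for all }\theta\in\operatorname{supp}\mu_+,\ \theta'\in\operatorname{supp}\mu_-.\tag{3.4}
$$

*Step 4: conclusion.* Suppose that $M>0$. By (3.4) and compactness, there is $\gamma\in(0,\frac\pi2)$ with $|\sin\theta'|<\sin\gamma<\sin\theta$ for all such $\theta,\theta'$. So $\mu$ is carried by the three arcs

$$
(-\gamma,0),\qquad(\gamma,\pi-\gamma),\qquad(-\pi,-\pi+\gamma),
$$

and none of them meets $-\operatorname{supp}\mu$. By (2.1), $U$ is strictly concave on each arc, so it attains its maximum there at most once. By Step 1, each arc carries a single atom and $\mu$ is stationary. Lemma 2.3(a) gives $\mu=\mu_{p,\Delta}$ with $|\Delta|<p$.

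If $M<0$, we apply the same argument to the mirror image of $\mu$, which maximizes $\mathcal E$ on $\mathcal M_q$. ∎

### 3.2 The optimal splitting

**Lemma 3.2.** Each equation in (1.4) has a unique solution in $(0,1)$, and $p_1<p_2<\frac12$. For every $p\in(0,1)$, the function $\Phi_p$ has a unique maximizer on $[0,p]$, described as follows.

(a) For $p\le p_1$ it is $0$. We have $\Phi_p''(0)<0$ for $p<p_1$, while $\Phi_{p_1}''(0)=0>\Phi_{p_1}''''(0)$.

(b) For $p_1<p<p_2$ it is the unique zero of $\Phi_p'$ in $(0,p)$, and $\Phi_p''<0$ there.

(c) For $p\ge p_2$ it is $p$. We have $\Phi_p'(p)>0$ for $p>p_2$.

*Proof.* For $\lambda\in(\frac12,1)$, the sequence $(j+1)\lambda^j$ is log-concave, exceeds $1-\lambda$ at $j=1$, and tends to $0$. So the coefficients in (2.6) are positive up to some index $j_0$, nonpositive afterwards, and eventually negative. It follows that $X^{-j_0-1}\Psi$ has negative derivative in $X$. Hence $\partial_X\Psi<0$ wherever $\Psi=0$. Also $\partial_\lambda\Psi>0$ everywhere. This proves the following statement.

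> $(\ast)$ Along a $C^1$ path with $X'>0$ and $\lambda'<0$, the function $\Psi$ has negative derivative at each of its zeros. So it has at most one zero, where it passes from positive to negative.

Fix $p$. As $\Delta$ increases through $[0,p)$, the quantity $\rho=q/\cos2\omega$ increases through $[q,r)$. We have $d\lambda/d\rho<0$, and $dX/d\rho>0$ by (2.5). By $(\ast)$, the function $\Phi_p'$ starts at $0$, strictly increases, and then strictly decreases, where one of these two stages may be absent. It remains to find the signs of $\Phi_p''(0)$ and $\Phi_p'(p)$.

At $\Delta=0$ we have $X=1-s^2$ and $\lambda=1/(2-s)$, so

$$
\Phi_p''(0)=\log s+\frac{3(1-s^2)}{2(1-s+s^2)}.\tag{3.5}
$$

This is negative for small $s$ and positive at $s=\frac15$. Applying $(\ast)$ with $s$ decreasing shows that $p_1$ is unique and that $\Phi_p''(0)$ has the sign of $p-p_1$.

At the fixed value $p=p_1$, $(\ast)$ gives $d\Psi/d\rho<0$ at $\rho=q$. Since $\rho-q$ is asymptotic to a positive multiple of $\Delta^2$, we get $\Phi_{p_1}''''(0)<0$.

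At the other end, Lemma 2.3(c) gives

$$
\Phi_p'(p)=U(-\alpha)-U(\pi)=\tfrac p2\chi(\alpha),\qquad \chi(\alpha)=\log(2-2\cos\alpha)-\cot\alpha\,\log(1-\sin\alpha).
$$

Since $\sin\alpha=p/r$ and $\cos\alpha=q/r$, the equation $\chi(\alpha)=0$ is the second equation in (1.4). On $[\frac\pi3,\frac\pi2)$ we clearly have $\chi>0$. On $(0,\frac\pi3]$,

$$
\chi'(\alpha)\sin\alpha=2+\cos\alpha+\sin\alpha+\frac{\log(1-\sin\alpha)}{\sin\alpha}\ge3+\frac{\log(1-\sqrt3/2)}{\sqrt3/2}>0.
$$

Moreover, $\chi(0^+)=-\infty$ and $\chi(\frac\pi4)=\log2$. So $p_2$ is unique, $p_2<\frac12$, and $\Phi_p'(p)$ has the sign of $p-p_2$.

For $p\le p_1$ the function $\Phi_p'$ is strictly decreasing, so $\Phi_p'(p)<0$. Hence $p_1<p_2$. The claims about the maximizer now follow from the shape of $\Phi_p'$. ∎

*Proof of Theorem 1.2.* Since $q\ge\frac12>p_2$, Lemma 3.2(c) shows that $\mu_{q,\Delta}$ with $|\Delta|<q$ is not a maximizer on $\mathcal M_q$. This excludes the second alternative in Lemma 3.1, and Lemma 3.2 then identifies the maximizers. The formulas for $\mathcal I(p)$ follow from (3.2) and

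$$
\Phi_p(0)=q^2\log2+pq\log(2-2s)+\tfrac{p^2}2\log(4s).\qquad∎
$$

To exclude outlying points, we will need strict Euler–Lagrange inequalities.

**Lemma 3.3.** Let $p\in(0,\frac12]\setminus\{p_2\}$ and $\mu=\mu_{p,\pm\Delta_p}$. Away from the atoms of $\mu$, we have $U^\mu<\ell_+$ on $[0,\pi]$ and $U^\mu<\ell_-$ on $[-\pi,0]$.

*Proof.* By symmetry we take the plus sign. We first note that $M\ge0$. With three atoms this follows from Step 4 above, since $M<0$ would leave only one atom below the mirror. With two atoms, $M=(q^2-p^2)/r$. Hence (3.3) gives $e^{2\ell_-}\le2$, and (3.1) gives $\ell_-\le\ell_+$.

The points $-\vartheta_a$ cut the circle into arcs containing one atom each. On each arc $U^\mu$ is strictly concave, with its maximum at that atom. This proves the claim on $[0,\pi]$. It also proves the claim on $[-\pi,0]$ when there are three atoms, since the arc of the upper atom is then contained in $(0,\pi)$.

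With two atoms, the arc of the upper atom extends past $\pi$, and $U^\mu$ decreases along this extension. There $U^\mu\le U^\mu(\pi)=\ell_--\Phi_p'(p)<\ell_-$. ∎

## 4 Proof of Theorems 1.1 and 1.3–1.5

### 4.1 Proof of Theorem 1.3

We use the standard truncation argument for logarithmic gases, as in [2]. Let $\mathcal E_\Lambda$ be the energy with the continuous kernel $\max(L,-\Lambda)$. Then

$$
2\sum_{j<l}L(\theta_j+\theta_l)\le n^2\mathcal E_\Lambda(\mu_n)+\Lambda n.
$$

Every limit of empirical measures with $K_n=k$ belongs to $\mathcal M_p$. We let $n\to\infty$ and then $\Lambda\to\infty$, and use compactness and (1.2). For every weakly closed set $\mathcal F$, this gives

$$
\limsup_{n\to\infty}\frac2{\beta n^2}\log\mathbb P(K_n=k,\ \mu_n\in\mathcal F)\le\sup_{\mathcal F\cap\mathcal M_p}\mathcal E-\log2.
$$

For a matching lower bound on $\mathbb P(K_n=k)$, place $w_an+o(n)$ points in a fixed short arc around each atom of a maximizer, with $k$ points below the mirror in total. These configurations have volume $e^{O(n)}$, and $L$ is continuous at each $\vartheta_a+\vartheta_b$. Shrinking the arcs proves the first assertion.

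The two bounds also show that, under $\mathbb P_k$, the measure $\mu_n$ lies outside a given neighborhood of the maximizers with probability at most $e^{-cn^2}$. The symmetry $\theta\mapsto\pi-\theta$ then gives the convergence in distribution.

Now let $p\ne p_2$ and let $\mu$ be a maximizer. Let $F_+$ and $F_-$ be the sets of points of $[0,\pi]$ and $[-\pi,0]$ at distance at least $\delta$ from its atoms. By Lemma 3.3, there is $\epsilon>0$ with $U^\mu<\ell_\pm-2\epsilon$ on $F_\pm$. In each half circle, choose a short arc $I_\pm$ around an atom on which $U^\mu>\ell_\pm-\epsilon$. For all $\nu$ in some weak neighborhood $\mathcal V$ of $\mu$,

$$
\sup_{F_\pm}U^\nu<\ell_\pm-2\epsilon,\qquad \frac1{|I_\pm|}\int_{I_\pm}U^\nu\,d\theta>\ell_\pm-\epsilon.
$$

Indeed, the first quantity is upper semicontinuous in $\nu$, and the second is continuous.

Fix $j$, and condition on the other points and on the half circle containing $\theta_j$. This determines $K_n$ and the empirical measure $\nu$ of the other points. The conditional density of $\theta_j$ on its half circle is proportional to $e^{\beta(n-1)U^\nu}$. If $\nu\in\mathcal V$, Jensen's inequality on $I_\pm$ bounds the normalizing constant from below. The conditional probability of $\theta_j\in F_\pm$ is then at most $\pi|I_\pm|^{-1}e^{-\beta\epsilon(n-1)}$. A union bound over $j$ and over the maximizers completes the proof. ∎

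### 4.2 The integral over fixed clusters

**Lemma 4.1.** Let $\mu^*$ be stationary with atoms $\vartheta_1^*,\dots,\vartheta_m^*$. Let $\Gamma_a=[\vartheta_a^*-\delta,\vartheta_a^*+\delta]$, where $\delta>0$ is small enough in terms of $\mu^*$ and $\beta$. Let $\mu=\sum_{a=1}^mw_a\delta_{\vartheta_a}$ be a stationary measure depending on $n$, with $n_a=nw_a\in\mathbb N$, whose weights and atoms converge to those of $\mu^*$. Put $\Omega=\prod_a\Gamma_a^{n_a}$. Then

$$
\int_\Omega e^{\beta\sum_{j<l}L(\theta_j+\theta_l)}\prod_jd\theta_j=(1+o(1))\,C(\mu)\,e^{\frac\beta2n^2\mathcal E(\mu)}\prod_a\Big(\frac{8\pi w_a}{\beta n|2\sin\vartheta_a|^\beta}\Big)^{n_a/2}.\tag{4.1}
$$

Moreover, under (1.1) conditioned on $\Omega$, the variable $\sum_jg(\theta_j)-n\int g\,d\mu$ converges in distribution to $\mathcal N(\mu^*,g)$, for every real $2\pi$-periodic $g\in C^2$.

*Proof. Step 1: a product measure.* Write $U=U^\mu$. Let $a(j)$ be the cluster of the $j$-th coordinate, and put $\eta_j=\theta_j-\vartheta_{a(j)}$. With $x=\vartheta_{a(j)}+\vartheta_{a(l)}$, set

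$$
\mathcal R_{jl}=L(x+\eta_j+\eta_l)-L(x+\eta_j)-L(x+\eta_l)+L(x),
$$

$$
W=\frac\beta2\sum_{j,l=1}^n\mathcal R_{jl}-\frac\beta2\sum_{j=1}^n\big(L(2\theta_j)-L(2\vartheta_{a(j)})\big).
$$

Then we have the exact identity

$$
\beta\sum_{j<l}L(\theta_j+\theta_l)=\frac\beta2n^2\mathcal E(\mu)-\frac\beta2\sum_an_aL(2\vartheta_a)+\beta n\sum_j\big(U(\theta_j)-U(\vartheta_{a(j)})\big)+W.\tag{4.2}
$$

Let $\mathbf P$, with expectation $\mathbf E$, be the product probability measure on $\Omega$ with density proportional to $\prod_je^{\beta nU(\theta_j)}$.

On each $\Gamma_a$, the derivatives of $U$ are bounded uniformly in $n$, and $U''\le-\frac14$. By (2.1) and Lemma 2.2, at $\vartheta_a$ we have

$$
U'=0,\qquad U''=-\frac1{4w_a},\qquad U'''=\frac{y_a}{4w_a^2},\qquad U''''=-\frac1{8w_a}\sum_be_{ab}.
$$

In the one-dimensional Laplace method, the relative correction to the Gaussian integral is $\frac1{\beta n}\big(\frac{U''''}{8|U''|^2}+\frac{5(U''')^2}{24|U''|^3}\big)+O(n^{-2})$. Therefore

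$$
\Big(\int_{\Gamma_a}e^{\beta n(U(\theta)-U(\vartheta_a))}d\theta\Big)^{n_a}=\Big(\frac{8\pi w_a}{\beta n}\Big)^{n_a/2}\exp\Big(\frac{5y_a^2}{6\beta}-\frac{w_a^2}{4\beta}\sum_be_{ab}+o(1)\Big).\tag{4.3}
$$

The same method gives, for $a(j)=a$,

$$
\mathbf E\eta_j=\frac{2y_a}{\beta n}+O(n^{-2}),\qquad \mathbf E\eta_j^2=\frac{4w_a}{\beta n}+O(n^{-2}),\qquad \mathbf E\eta_j^4=O(n^{-2}).
$$

Define

$$
\xi_a=\frac{\sqrt\beta}{2w_a}\sum_{a(j)=a}\eta_j,\qquad V_a=\sum_{a(j)=a}\eta_j^2,\qquad V=\sum_aV_a.
$$

By Lyapunov's central limit theorem, $\xi-y/\sqrt\beta$ converges under $\mathbf P$ to a standard Gaussian vector. Also $V_a-4w_a^2/\beta\to0$ and $\max_j|\eta_j|\to0$ in probability.

*Step 2: the limit of $W$.* We have $\mathcal R_{jl}=\int_0^{\eta_j}\int_0^{\eta_l}L''(x+t+t')\,dt'\,dt$, and

$$
L''(x+t+t')=L''(x+t)+L''(x+t')-L''(x)+tt'\big(L''''(x)+O(|t|+|t'|)\big).
$$

Put $\psi_x(\eta)=L'(x+\eta)-L'(x)-L''(x)\eta=\frac12L'''(x)\eta^2+O(|\eta|^3)$. Integration gives

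$$
\mathcal R_{jl}=L''(x)\eta_j\eta_l+\eta_j\psi_x(\eta_l)+\eta_l\psi_x(\eta_j)+\eta_j^2\eta_l^2\Big(\tfrac14L''''(x)+O(|\eta_j|+|\eta_l|)\Big).\tag{4.4}
$$

When summed over a pair of clusters, the first three terms factor exactly. We expand the single sum in $W$ to second order and use (2.1) and Step 1. This yields

$$
W=-\frac12\langle\xi,P\xi\rangle+\Big\langle J-\frac y{\sqrt\beta},\xi\Big\rangle+\operatorname{tr}P-\frac1{4\beta}\sum_{a,b}w_aw_be_{ab}+o(1)\tag{4.5}
$$

in $\mathbf P$-probability.

*Step 3: uniform integrability of $e^W$.* By Lemma 2.2(a), there is $\epsilon\in(0,\frac15)$ with $\mathrm{Id}+P\ge5\epsilon\,\mathrm{Id}$ for large $n$. By (4.4), everywhere on $\Omega$,

$$
W\le-\tfrac12\langle\xi,P\xi\rangle+C_1(1+V)|\xi|+C_1(V+V^2)\le\tfrac{1-4\epsilon}2|\xi|^2+C_2(1+V^2),
$$

where $C_1$ and $C_2$ do not depend on small $\delta$. Note that $(1+\epsilon)^2(1-4\epsilon)\le1-2\epsilon$. By Hölder's inequality, $\mathbf Ee^{(1+\epsilon)W}$ is bounded as soon as

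$$
\mathbf Ee^{\frac{1-2\epsilon}2|\xi|^2}=O(1)\qquad\text{and}\qquad\mathbf Ee^{C_3V^2}=O(1),\qquad\text{where }C_3=\frac{C_2(1+\epsilon)^2}\epsilon.\tag{4.6}
$$

For the first bound, take $\delta$ so small that $U''\le-\frac{1-\epsilon}{4w_a}$ on $\Gamma_a$ for large $n$. By the Brascamp–Lieb inequality [5], a probability density $e^{-f}$ on an interval with $f''\ge\kappa>0$ has variance at most $1/\kappa$. Applying this to all exponential tilts of the law of $\eta_j$ gives

$$
\mathbf Ee^{\langle t,\xi-\mathbf E\xi\rangle}\le e^{\frac{|t|^2}{2(1-\epsilon)}},\qquad t\in\mathbb R^m.
$$

Averaging over a centered Gaussian $t$ with covariance $(1-\frac32\epsilon)\mathrm{Id}$ bounds $\mathbf E\exp\big(\frac12(1-\frac32\epsilon)|\xi-\mathbf E\xi|^2\big)$. Since $\mathbf E\xi=O(1)$, the first bound in (4.6) follows.

For the second, $U''\le-\frac14$ and (4.3) give $\mathbf Ee^{\beta n\eta_j^2/16}=O(1)$. By Markov's inequality, $\mathbf P(V>t)\le e^{-\beta nt/32}$ for all $t$ above some constant. We also have $V\le4\delta^2n$ on $\Omega$. For those $t$ it follows that

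$$
\mathbf P(V>t)\le e^{-\beta t^2/(128\delta^2)}.
$$

This proves the second bound in (4.6) when $128\delta^2C_3<\beta$.

*Step 4: conclusion.* We may now compute $\mathbf Ee^W$ from (4.5) as a Gaussian integral:

$$
\mathbf Ee^W=\sqrt{\det G}\,\exp\Big(\frac{\langle J,GJ\rangle}2-\frac{|y|^2}{2\beta}+\operatorname{tr}P-\frac1{4\beta}\sum_{a,b}w_aw_be_{ab}+o(1)\Big).
$$

Together with (4.2), (4.3) and the symmetry of $e_{ab}$, this proves (4.1).

The conditional law on $\Omega$ is $e^W\mathbf P/\mathbf Ee^W$. By (4.5) and uniform integrability, under this law $\xi$ is asymptotically Gaussian with mean $GJ$ and covariance $G$. The limits of $V_a$ and $\max_j|\eta_j|$ are unchanged. By Taylor's formula,

$$
\sum_jg(\theta_j)-n\int g\,d\mu=\langle h,\xi\rangle+\frac12\sum_ag''(\vartheta_a)V_a+o(1)
$$

in probability, which proves the last assertion. ∎

### 4.3 Proof of Theorems 1.4 and 1.5

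Let $\mu$ be as in Lemma 4.1. We multiply (4.1) by $n!/\prod_an_a!$ and divide by (1.2). Stirling's formula gives

$$
\mathbb P\big(\Gamma_a\text{ contains exactly }n_a\text{ points for each }a\big)=(1+o(1))A_n(\mu).\tag{4.7}
$$

Lemma 4.1 holds along every admissible sequence. Its conclusions, and hence (4.7), are therefore uniform over measures whose weights and atoms lie within any prescribed distance $o(1)$ of those of $\mu^*$.

*The case $p>p_2$.* By Theorem 1.3, up to $\mathbb P_k$-probability $o(1)$, the event $\{K_n=k\}$ is the disjoint union of the two events (4.7) for $\mu_{k/n,\pm k/n}$. They have equal probability, and $D_n=\pm k$ on them. This proves the last case of Theorem 1.4 and Theorem 1.5(d).

*The case $p<p_2$.* Put $\Delta^{(n)}=0$ if $p\le p_1$, and $\Delta^{(n)}=\Delta_{k/n}$ otherwise. For large $n$ we have $\Phi_{k/n}'(\Delta^{(n)})=0$. Also $\Delta^{(n)}\to\Delta_p$, which for $p>p_1$ follows from Lemma 3.2(b) and the implicit function theorem.

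Let $E_n$ be the event that

- $K_n=k$,
- all points are within $\delta$ of the atoms of $\mu_{p,\Delta_p}$, and
- $|D_n-n\Delta^{(n)}|\le\epsilon_nn$.

The two lower atoms lie in $(-\frac\pi2,0)$ and $(-\pi,-\frac\pi2)$, so for small $\delta$ we have $D_n=n_1-n_3$ on $E_n$. By Theorem 1.3, we can choose $\epsilon_n\to0$ with $\epsilon_n\sqrt n\to\infty$ so that $\mathbb P_k(E_n)\to1$ if $p\le p_1$, and $\mathbb P_k(E_n)\to\frac12$ if $p>p_1$. In the second case, the reflection of $E_n$ under $\theta\mapsto\pi-\theta$ accounts for the other half.

By (4.7), uniformly over $j\in k+2\mathbb Z$ with $|j-n\Delta^{(n)}|\le\epsilon_nn$,

$$
\mathbb P(E_n,\ D_n=j)=(1+o(1))\,A_n(\mu_{k/n,j/n}).
$$

The functions $\Phi_p(\Delta)$, $S_p(\Delta)$ and $\log C(\mu_{p,\Delta})$ are jointly analytic for $|\Delta|<p$, and even in $\Delta$. Taylor's formula therefore gives, uniformly in the same range,

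$$
\frac{A_n(\mu_{k/n,j/n})}{A_n(\mu_{k/n,\Delta^{(n)}})}=
\begin{cases}
\exp\big(Q(x)+o(1)(1+x^2)\big),\quad x=j-n\Delta^{(n)},&p\ne p_1,\\[3pt]
\exp\big(R(x)+o(1)(1+x^4)\big),\quad x=j/\sqrt n,&p=p_1.
\end{cases}
$$

In the second line we used $n\Phi_{k/n}''(0)\to\tau\,\partial_p\Phi_p''(0)|_{p=p_1}$.

The leading coefficients of $Q$ and $R$ are negative in the respective cases, so they dominate the error terms. We may therefore sum over $j$. For $p=p_1$ the sum is a Riemann sum of mesh $2/\sqrt n$. This proves the remaining cases of Theorem 1.4. Dividing each term by the total proves Theorem 1.5(a)–(c).

*Linear statistics.* Condition further on the clusters and their sizes, within the events used above. By the uniform form of Lemma 4.1, the conditional law of $\sum_jg(\theta_j)-n\int g\,d\mu_{k/n,D_n/n}$ tends to $\mathcal N(\mu_{p,\pm\Delta_p},g)$, according to the maximizer selected. The two maximizers are equally likely when they are distinct. This proves the last assertion of Theorem 1.5. ∎

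### 4.4 Proof of Theorem 1.1

For $\mu=\mu_{1/2,1/2}=\frac12(\delta_{-\pi/4}+\delta_{3\pi/4})$, we have $c_{aa}=-1$, and $c_{ab}=1$ for $a\ne b$. So every entry of $P$ equals $\frac12$, $y=0$, and $J=\frac{\sqrt\beta}2(1,1)$. It follows that

$$
\mathcal E(\mu)=\tfrac12\log2,\qquad S(\mu)=\big(\tfrac12+\tfrac\beta4\big)\log2,\qquad C(\mu)=2^{-1/2}e^{1+\frac\beta8-\frac1\beta}.
$$

Substituting these values in the last case of Theorem 1.4 gives the stated probability. The localization statement is Theorem 1.3 with $p=\frac12$. ∎
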